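# SHRINKING PROJECTION ALGORITHMS WITH SMALL STEPS AND MODERATE INERTIA FOLLOW THE TIKHONOV ARC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask by which route the two inertial shrinking projection algorithms of Tan and Cho reach their limit from a feasible starting point. For a solvable variational inequality with a uniformly continuous pseudomonotone mapping, the solutions of all Tikhonov regularized problems form a single arc. Although the algorithms contain no regularization term, their iterates follow this arc to within $O(\bar\lambda^{1/2})$, provided that the step sizes are at most $\bar\lambda$ and the inertial parameters lie in $[-\theta,\theta]$ with $\theta<\sqrt2-1$. (The self-adaptive algorithm also needs Lipschitz continuity.) For gradients of convex functions, the same order holds on every proper initial part of the arc for all $\theta<1$. A planar linear program, run with a step size ratio $\beta\ge1$, shows that the exponent $1/2$ and the threshold $\theta=1$ are both exact.

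*2020 Mathematics Subject Classification.* 47J20, 47J25, 65J20, 65K15.

*Key words and phrases.* Variational inequality, shrinking projection method, inertial method, Tikhonov regularization, pseudomonotone mapping.

## 1. Introduction

Let $\mathcal C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$ and let $M:\mathcal H\to\mathcal H$. We consider the problem

$$\text{(VIP)}\qquad \text{find } x^*\in\mathcal C \text{ such that } \langle Mx^*,x-x^*\rangle\ge0,\quad\forall x\in\mathcal C,$$

and write $\mathrm{VI}(\mathcal C,M)$ for its solution set. There are two standard ways to approximate in norm the solution $q$ nearest to a given point $x_0$. The first is Tikhonov regularization, which for $\varepsilon>0$ reads

$$(\mathrm{VIP}_\varepsilon)\qquad \text{find } p\in\mathcal C \text{ such that } \langle Mp+\varepsilon(p-x_0),x-p\rangle\ge0,\quad\forall x\in\mathcal C .$$

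It includes Browder's approximating curve [5] and underlies Halpern and viscosity iterations. For pseudomonotone $M$, the problem $(\mathrm{VIP}_\varepsilon)$ may have several solutions. Their convergence to $q$ as $\varepsilon\to0$ was studied in [9, 15, 17].

The second way is the shrinking projection method of Takahashi, Takeuchi and Kubota [14], which projects $x_0$ onto a decreasing sequence of outer approximations of the solution set. Tan and Cho [16] combined it with the subgradient extragradient method [6], using two step sizes $\beta\lambda_n$ and $\lambda_n$ and inertial parameters $\theta_n\in[-\theta,\theta]$. Their convergence theorems allow $\theta$ to be arbitrarily large. In their experiment, however, inertia brought no benefit [16, Remark 4.5]. The limit is the same for all parameters, so we look at the whole sequence:

*By which route do the iterates travel from $x_0$ to $q$, and how much inertia does it take to change that route?*

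The closest results known to us are of two kinds. Dynamics and algorithms with an explicit vanishing Tikhonov term have been analyzed by comparison with the regularized solutions of monotone problems; see [4, 7, 8]. Unregularized gradient methods have been compared with these solutions in statistics [1, 13], but they follow a different curve. For example, take $\mathcal C=\mathbb R^2$, $M(a,b)=(a,2b)$ and $x_0=(1,1)$. Gradient and extragradient iterates with small steps follow the flow line $b=a^2$, whereas the regularized solutions lie on $b=a/(2-a)$. We know of no earlier description of the route of a shrinking projection method.

In this paper, we show that the shrinking projection step moves the iterates from the first curve to the second. Assume that $x_1=x_0\in\mathcal C$, that Conditions (C1) and (C2) below hold, and that the step sizes are at most $\bar\lambda$.

- The solutions of all the problems $(\mathrm{VIP}_\varepsilon)$, together with $x_0$ and $q$, form one arc $\Gamma$ (Theorem 3.1). No weak continuity of $M$ is needed.
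- If $\theta<\sqrt2-1$, the iterates run along $\Gamma$ with error $O(\bar\lambda^{1/2})$, uniformly in $n$. The constant is explicit and involves neither the dimension nor the modulus of continuity of $M$ (Theorem 3.5).
- If $M$ is the gradient of a convex function and $\theta<1$, the error tends to zero uniformly in $n$ as $\bar\lambda\to0$. It is $O(\bar\lambda^{1/2})$ on each proper initial part of $\Gamma$ (Theorem 3.7).
- For one planar linear program and $\beta\ge1$, along a sequence of step sizes tending to zero, the error is at least of order $\bar\lambda^{1/2}$ if $\theta<1$, of order $\bar\lambda^{1/4}$ if $\theta=1$, and of order $1$ if $\theta>1$ (Theorem 4.1).

Section 2 collects the facts that we use. Section 3 constructs the arc and proves the upper bounds. Section 4 gives the example, and Section 5 summarizes the results and what remains open.

## 2. Preliminaries

After a translation, **we assume that $x_0=0$**. We write $\mathcal B_r$ for the closed ball of radius $r$ about $0$, and $P_{\mathcal D}$ for the metric projection onto a nonempty closed convex set $\mathcal D$. The projection is nonexpansive, and

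$$\langle x-P_{\mathcal D}x,\ p-P_{\mathcal D}x\rangle\le0,\quad\forall x\in\mathcal H,\ p\in\mathcal D.\tag{2.1}$$

The mapping $M$ is *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$. We need two known lemmas.

**Lemma 2.1** ([18]). *Let $M$ be continuous and pseudomonotone, and let $\mathcal D$ be nonempty, closed and convex. Then*
$$\mathrm{VI}(\mathcal D,M)=\{p\in\mathcal D:\langle My,p-y\rangle\le0,\ \forall y\in\mathcal D\}.$$
*This set is closed and convex, and it is nonempty if $\mathcal D$ is bounded.*

**Lemma 2.2** (see [2]). *If a closed convex set $\mathcal C$ meets the interior of a closed convex set $\mathcal D$, then the normal cones satisfy $N_{\mathcal C\cap\mathcal D}=N_{\mathcal C}+N_{\mathcal D}$ on $\mathcal C\cap\mathcal D$.*

## 3. Main results

The following conditions are in force throughout this section.

- (C1) $\mathrm{VI}(\mathcal C,M)\ne\emptyset$, and $x_1=x_0=0$ belongs to $\mathcal C$ but is not a solution.
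- (C2) $M$ is pseudomonotone and uniformly continuous on $\mathcal H$. When rule (S) below is used, $M$ is Lipschitz continuous.

Put
$$q=P_{\mathrm{VI}(\mathcal C,M)}(0),\qquad R=\|q\|>0,\qquad K=\sup_{x\in\mathcal B_{3R}}\|Mx\|<\infty .$$

We first describe the arc. The regularized solutions will be indexed by their norm instead of by $\varepsilon$, as in Ivanov's method of quasi-solutions [10].

**Theorem 3.1.** *Suppose that (C1) and (C2) hold. For $0\le r\le R$, the set $\mathrm{VI}(\mathcal C\cap\mathcal B_r,M)$ consists of one point $\gamma(r)$, and $\|\gamma(r)\|=r$. Moreover,*
$$\|\gamma(s)-\gamma(r)\|^2\le s^2-r^2,\qquad 0\le r\le s\le R.\tag{3.1}$$
*Every problem $(\mathrm{VIP}_\varepsilon)$, $\varepsilon>0$, is solvable. The arc $\Gamma=\gamma([0,R])$ consists of $0$, $q$ and all solutions of these problems.*

*Proof.* By Lemma 2.1, the set $\mathrm{VI}(\mathcal C\cap\mathcal B_r,M)$ is nonempty and convex. An element of norm less than $r$ would solve (VIP), contrary to the definition of $R$. Thus the set is a convex subset of a sphere, and hence a single point. Clearly $\gamma(0)=0$ and $\gamma(R)=q$.

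For $0<r\le R$, let $\Lambda(r)$ be the set of $\varepsilon\ge0$ for which $\gamma(r)$ solves $(\mathrm{VIP}_\varepsilon)$. This is a closed interval, and it is nonempty by Lemma 2.2. It contains $0$ exactly when $r=R$. Testing with $x=0$ gives $\Lambda(r)\subset[0,K/r]$.

Let $0<r<s\le R$ and $\varepsilon\in\Lambda(r)$. Lemma 2.1, applied to $\mathcal C\cap\mathcal B_s$, yields
$$\varepsilon\langle\gamma(r),\gamma(s)-\gamma(r)\rangle\ge\langle M\gamma(r),\gamma(r)-\gamma(s)\rangle\ge0 .$$
Since $\varepsilon>0$, this gives (3.1). The cases $r=0$ and $r=s$ are trivial.

Conversely, let $p$ solve $(\mathrm{VIP}_\varepsilon)$ with $\varepsilon>0$. Then $\varepsilon\langle p,q-p\rangle\ge\langle Mp,p-q\rangle\ge0$, so $\|p\|\le R$. For $x\in\mathcal C\cap\mathcal B_{\|p\|}$ we have $\langle p,x-p\rangle\le0$, and therefore $\langle Mp,x-p\rangle\ge0$. Thus $p=\gamma(\|p\|)$.

Finally, fix $\varepsilon>0$. Since $\gamma$ is continuous and $\Lambda$ is locally bounded, the sets $\{r:\min\Lambda(r)\le\varepsilon\}$ and $\{r:\max\Lambda(r)\ge\varepsilon\}$ are closed in $(0,R]$, and they cover it. The first contains $R$. The second contains all small $r$, since otherwise letting $r\to0$ would show that $0$ solves (VIP). By connectedness the two sets meet, so $\varepsilon\in\Lambda(r)$ for some $r$. □

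Next, we state Algorithms 3.1 and 3.2 of [16] in a common form. We omit the stopping test and write $b_n$ for the number called $\beta^\dagger$ there.

---

**Algorithm 3.1** (Tan and Cho [16])

**Initialization:** Take $\theta\ge0$, $\theta_n\in[-\theta,\theta]$, $\mu\in(0,1)$, $\beta\in(1/(2-\mu),1/\mu)$ and $\mathcal C_1=\mathcal H$.

**Step 1.** Put $u_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put $y_n=P_{\mathcal C}(u_n-\beta\lambda_nMu_n)$ and $z_n=P_{\mathcal T_n}(u_n-\lambda_nMy_n)$, where
$$\mathcal T_n=\{x:\langle u_n-\beta\lambda_nMu_n-y_n,x-y_n\rangle\le0\}.$$
Write $A_n=\|u_n-y_n\|^2$, $B_n=\|z_n-y_n\|^2$ and $J_n=\langle Mu_n-My_n,z_n-y_n\rangle$. The step sizes follow one of two rules.

- **(S)** Given $\lambda_1>0$ and summable $\xi_n\ge0$, let $\lambda_{n+1}$ be the largest number not exceeding $\lambda_n+\xi_n$ with $2\lambda_{n+1}J_n\le\mu(A_n+B_n)$. Put $\mu_n=\mu\lambda_n/\lambda_{n+1}$.
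- **(A)** Given $\delta>0$ and $\ell\in(0,1)$, let $\lambda_n$ be the first of $\delta,\delta\ell,\delta\ell^2,\dots$ for which $2\lambda_nJ_n\le\mu(A_n+B_n)$. Put $\mu_n=\mu$.

**Step 3.** With $b_n=1-|1-1/\beta|-\mu_n$, put $x_{n+1}=P_{\mathcal C_{n+1}}(x_0)$, where $\mathcal C_{n+1}=\mathcal C_n\cap\mathcal H_n$ and
$$\mathcal H_n=\{p:\|z_n-p\|^2\le\|u_n-p\|^2-b_n(A_n+B_n)\}.$$

---

Set $\bar\lambda=\lambda_1+\sum_n\xi_n$ under (S) and $\bar\lambda=\delta$ under (A). In both cases,
$$\lambda_n\le\bar\lambda,\qquad \mu_n/\lambda_n\ge\mu/\bar\lambda,\qquad 2\lambda_nJ_n\le\mu_n(A_n+B_n).\tag{3.2}$$

The next lemma refines [16, Lemma 3.2]. For our purposes it is essential that $p$ need not be a solution.

**Lemma 3.2.** *The number $\sigma_n=(1-b_n)(A_n+B_n)-2B_n$ is nonnegative. If $p\in\mathcal C$ and $2\lambda_n\langle My_n,p-y_n\rangle\le\sigma_n$, then $p\in\mathcal H_n$.*

*Proof.* We have $u_n-z_n=\lambda_nMy_n+v$, where $v$ is a nonnegative multiple of $u_n-\beta\lambda_nMu_n-y_n$ and $\langle v,z_n-y_n\rangle=0$. Expanding the squares gives
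$$\mathcal H_n=\{p:2\langle u_n-z_n,p-y_n\rangle\le\sigma_n\}.$$
By (2.1), $\langle v,p-y_n\rangle\le0$ for $p\in\mathcal C$. This proves the second assertion.

Put $I=\langle u_n-y_n,z_n-y_n\rangle$. Then $\lambda_n\langle My_n,z_n-y_n\rangle=I-B_n$. Since $z_n\in\mathcal T_n$, we also have $\lambda_n\langle Mu_n,z_n-y_n\rangle\ge I/\beta$. Subtracting, and using (3.2) and $2|I|\le A_n+B_n$, we obtain
$$2B_n\le2(1-1/\beta)I+2\lambda_nJ_n\le(1-b_n)(A_n+B_n).\qquad\square$$

By Lemmas 2.1 and 3.2, $q\in\mathcal C_n$ for all $n$. Put $r_n=\|x_n\|$. Then $0=r_0=r_1\le r_2\le\dots\le R$, and (2.1) gives
$$\langle p-x_n,x_n\rangle\ge0,\qquad\|p-x_n\|^2\le\|p\|^2-r_n^2,\qquad\forall p\in\mathcal C_n.\tag{3.3}$$

Strong convergence is proved in [16] under an additional weak continuity assumption. We include the standard argument that avoids it.

**Lemma 3.3.** *The search in rule (A) is finite, and $x_n\to q$ under either rule.*

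*Proof.* For $\lambda>0$ and $y=P_{\mathcal C}(u-\beta\lambda Mu)$, inequality (2.1) reads
$$\langle Mu,p-y\rangle\ge\langle u-y,p-y\rangle/(\beta\lambda),\quad\forall p\in\mathcal C.\tag{3.4}$$
If rule (A) rejects $\lambda$ at $u$, the Cauchy–Schwarz inequality gives
$$\mu\|u-y\|<\lambda\|Mu-My\|.\tag{3.5}$$
Suppose that all trials at $u$ are rejected. Then (3.5) gives first $y\to u$ and then $\|u-y\|/\lambda\to0$, so $u$ solves (VIP) by (3.4). But then $y=u$ and the first trial is accepted, a contradiction.

By (3.3), $\{x_n\}$ is a Cauchy sequence. Its limit $\bar x$ lies in every $\mathcal C_n$, and $u_n\to\bar x$. Under (S), $\lambda_n$ has a positive limit ([12] and [16, Lemma 3.1]). Hence, under both rules, $b_n\to1-|1-1/\beta|-\mu>0$. The inclusion $\bar x\in\mathcal H_n$ now gives $y_n\to\bar x$, so $\bar x\in\mathcal C$.

If $\limsup\lambda_n>0$, then (3.4) shows that $\bar x$ solves (VIP). Otherwise rule (A) is in use and $\lambda_n/\ell$ is rejected for large $n$. The corresponding trial points tend to $\bar x$, so (3.4) and (3.5) give the same conclusion. Since $\|\bar x\|\le R$, we get $\bar x=q$. □

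We measure the deviation from the arc by
$$E_n=\max\{\|x_n-\gamma(r)\|:r_n\le r\le r_{n+1}\}.$$
By Lemma 3.3, the intervals $[r_n,r_{n+1}]$ cover $[0,R)$ in increasing order. Thus $\sup_nE_n$ bounds the Hausdorff distance between $\{x_n\}$ and $\Gamma$, through a matching that respects the order of the points.

**Lemma 3.4.** *If $\gamma(s)\in\mathcal C_{n+1}$, then $r_{n+1}\le s$ and $E_n\le2(s^2-r_n^2)^{1/2}$. Moreover, if $\theta\le1$, then*
$$\|u_n\|^2\le r_n^2+\theta(2+\theta)(r_n^2-r_{n-1}^2),\qquad\|y_n\|\le\|u_n\|+\beta K\bar\lambda.\tag{3.6}$$

*Proof.* The first assertion follows from (3.1), (3.3) and the triangle inequality through $\gamma(s)$.

If $-1\le\theta_n\le0$, then $\|u_n\|\le r_n$ by convexity. If $\theta_n>0$, we apply (3.3) to the last term of
$$\|u_n\|^2=r_n^2+\theta_n(r_n^2-r_{n-1}^2)+\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2 .$$
This proves the first inequality in (3.6), and in particular $\|u_n\|\le2R$. The second inequality follows because $P_{\mathcal C}$ is nonexpansive and fixes $0$. □

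**Theorem 3.5.** *Suppose that (C1) and (C2) hold. For every $\theta$,*
$$E_n\le2\Big(\max_{k\le n}\|y_k\|^2-\|x_n\|^2\Big)^{1/2}.\tag{3.7}$$
*If $\theta<\sqrt2-1$, then*
$$\sup_{n\ge1}E_n\le\Big(\frac{8\beta KR\,\bar\lambda}{2-(1+\theta)^2}\Big)^{1/2}.\tag{3.8}$$

*Proof.* Put $t_0=0$ and $t_n=\min\{R,\max_{k\le n}\|y_k\|\}$. We claim that $\gamma(t_n)\in\mathcal C_{n+1}$. This is known if $t_n=R$. Otherwise $y_1,\dots,y_n\in\mathcal C\cap\mathcal B_{t_n}$, so Lemma 2.1 gives $\langle My_k,\gamma(t_n)-y_k\rangle\le0$ for $k\le n$. The claim follows from Lemma 3.2, and (3.7) follows from Lemma 3.4.

Now let $\kappa=\theta(2+\theta)<1$ and $G_n=t_n^2-r_n^2$. Since $r_n\le t_{n-1}$, we have $r_n^2-r_{n-1}^2\le G_{n-1}$. Hence (3.6) implies
$$\min\{R,\|y_n\|\}^2\le\|u_n\|^2+2\beta KR\bar\lambda\le r_n^2+\kappa G_{n-1}+2\beta KR\bar\lambda .$$
Consequently,
$$G_n\le\max\{G_{n-1},\ \kappa G_{n-1}+2\beta KR\bar\lambda\}.$$
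As $G_0=0$, induction gives $G_n\le2\beta KR\bar\lambda/(1-\kappa)$. Together with $E_n\le2G_n^{1/2}$, this proves (3.8). □

We turn to convex minimization, where the exact range of $\theta$ can be found. For the rest of this section, let $M=\nabla f$ with $f$ convex. We use the value function
$$V(r)=f(\gamma(r))=\min_{\mathcal C\cap\mathcal B_r}f,\qquad0\le r\le R,$$
which is the analogue of the Pareto curve in [3]. It is continuous, convex and strictly decreasing, and $V(0)-V(r)\le Kr$. Thus $\alpha(r)=-V'_+(r)$ is nonincreasing on $[0,R)$ and takes values in $(0,K]$.

As in level methods [11], we attach a level of $f$ to each half-space. Put
$$c_k=f(y_k)+\sigma_k/(2\lambda_k)\ \ge\ f(y_k)\ \ge\ V(R).$$
Let $s_n$ be the least $s\in[0,R]$ such that $V(s)\le c_k$ for all $1\le k<n$. In particular, $s_1=0$. Since $\langle My_k,p-y_k\rangle\le f(p)-f(y_k)$, Lemma 3.2 gives
$$\{p\in\mathcal C:f(p)\le V(s_n)\}\subset\mathcal C_n.\tag{3.9}$$
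Hence $\gamma(s_n)\in\mathcal C_n$ and $r_n\le s_n$. We call $k$ a *record* if $s_{k+1}>s_k$. In that case $V(s_{k+1})=c_k$.

**Lemma 3.6.** *Let $\theta\le1$ and $\beta K\bar\lambda\le R$, and let $k$ be a record. Then*
$$s_{k+1}-r_k\le3(r_k-r_{k-1})+\beta K\bar\lambda.\tag{3.10}$$
*If $1\le j<k$, $0\le\tau<r_j$ and $m=(V(\tau)-V(s_j))/(r_j-\tau)$, then*
$$V(s_j)-V(s_{k+1})\le(1+\theta)m(r_k-r_j)+\Big(\frac{m^2}{2\mu}+(1+\beta)^2K^2\Big)\bar\lambda.\tag{3.11}$$

*Proof.* From $f(y_k)\le V(s_{k+1})$ and the strict monotonicity of $V$, we get $s_{k+1}\le\|y_k\|$. By (3.6), $\|u_k\|^2\le r_k^2+6r_k(r_k-r_{k-1})$, so $\|u_k\|\le r_k+3(r_k-r_{k-1})$. The second inequality in (3.6) now gives (3.10).

For (3.11), consider the affine function $g(x)=\langle x,x_j\rangle/r_j-r_j$. It is nonnegative on $\mathcal C_j$ by (3.3), and $g(\gamma(\tau))\le\tau-r_j$. For any $d>\max\{g(y_k),0\}$, the point
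$$p=\frac{(r_j-\tau)y_k+d\,\gamma(\tau)}{r_j-\tau+d}\in\mathcal C$$
satisfies $g(p)<0$. Hence $f(p)>V(s_j)$ by (3.9), and convexity gives $f(y_k)>V(s_j)-md$. Therefore
$$f(y_k)\ge V(s_j)-m\max\{g(y_k),0\}.$$
Both $g(x_k)$ and $g(x_{k-1})$ lie in $[0,r_k-r_j]$. Since $|\theta_k|\le\theta\le1$, it follows that $g(u_k)\le(1+\theta)(r_k-r_j)$. As $g$ is $1$-Lipschitz and $m>0$, we obtain
$$f(y_k)\ge V(s_j)-(1+\theta)m(r_k-r_j)-mA_k^{1/2}.\tag{3.12}$$

Next, $\|y_k\|\le3R$ and $y_k=P_{\mathcal T_k}(u_k-\beta\lambda_kMu_k)$, so $B_k\le(1+\beta)^2K^2\lambda_k^2$. Using $1-b_k\ge\mu_k$ and (3.2), we find
$$\frac{\sigma_k}{2\lambda_k}\ge\frac{\mu A_k}{2\bar\lambda}-(1+\beta)^2K^2\bar\lambda\ge mA_k^{1/2}-\Big(\frac{m^2}{2\mu}+(1+\beta)^2K^2\Big)\bar\lambda .$$
Adding this to (3.12) proves (3.11). □

When $j$ and $k$ are consecutive records, the left side of (3.11) contains two successive decreases of the level. The right side contains one increase of the radius, multiplied by $1+\theta$. The next proof exploits the inequality $1+\theta<2$.

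**Theorem 3.7.** *Suppose that (C1) and (C2) hold, that $M=\nabla f$ with $f$ convex, and that $\theta<1$. For every $\bar r\in(0,R)$ there is a constant $c$, depending only on $\theta,\beta,\mu,K,R$ and $\alpha(\bar r)$, such that*
$$E_n\le c\,\bar\lambda^{1/2}\quad\text{whenever } r_n\le\bar r.\tag{3.13}$$
*Consequently, $\sup_nE_n\to0$ as $\bar\lambda\to0$, uniformly over all sequences $\theta_n\in[-\theta,\theta]$.*

*Proof.* Since $E_n\le2R$, we may assume that $\beta K\bar\lambda\le R$. Put $a=\alpha(\bar r)$. Choose $\eta>0$ such that
$$\kappa:=(1+\eta)(1+\theta)+\eta<2,$$
and an integer $N\ge1$ with $(1+\eta)^N\ge K/a$. Set
$$D=450\cdot81^{1/(2-\kappa)},\qquad\Delta=\frac{K^2}{\eta a}\Big(\frac{81}{2\mu}+(1+\beta)^2\Big)\bar\lambda\ \ge\ \beta K\bar\lambda .$$
List the records as $k_1<k_2<\cdots$. Put $\rho_0=w_0=0$ and
$$\rho_i=r_{k_i},\qquad w_i=s_{k_i+1},\qquad h_i=\rho_i-\rho_{i-1}.$$
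Then $s_{k_i}=w_{i-1}$, and (3.9) and (3.10) give
$$\rho_i\le w_{i-1}<w_i\le\rho_i+3h_i+\Delta.\tag{3.14}$$
We prove in three steps that
$$w_I-\rho_I\le4D^N\Delta\quad\text{whenever } I\ge1\text{ and }\rho_I\le\bar r.\tag{3.15}$$

*Step 1: a run of long increments.* Let $i_0\le I$ be the last index with $h_{i_0}\le\Delta$. It exists because $h_1=0$. Put $o=\rho_{i_0}-\Delta$ and $d_i=\rho_i-o$ for $i_0\le i\le I$. Both $h_i$ and $\Delta$ are at most $d_i$. Hence (3.14) gives
$$w_i-\rho_i\le4d_i\quad(i_0\le i\le I),\qquad d_{i+1}\le5d_i\quad(i_0\le i<I).\tag{3.16}$$
It suffices to show that $d_I<D^N\Delta$. Suppose the contrary.

*Step 2: an interval on which $V$ is almost affine.* The points $o+D^l\Delta$, $0\le l\le N$, lie in $[0,\bar r]$, where $a\le\alpha\le K$. By the choice of $N$, two consecutive ones, say $\tau=o+d$ and $\tau'=o+Dd$ with $d\ge\Delta$, satisfy $\alpha(\tau)\le(1+\eta)\alpha(\tau')$. All difference quotients of $-V$ on $[\tau,\tau']$ lie between $\alpha(\tau')$ and $\alpha(\tau)$.

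Let $i_1$ be the first index with $d_i\ge2d$, and $i_2$ the first with $d_i\ge Dd/25$. Since $d_{i_0}=\Delta\le d$, (3.16) yields
$$i_0<i_1<i_2\le I,\qquad d_{i_1}<10d,\qquad d_{i_2}<Dd/5 .$$
Write $\hat\rho_i=\rho_i-\tau$ and $\hat w_i=w_i-\tau$. For $i_1\le i\le i_2$ we have $w_i\le o+5d_i<\tau'$ and $\hat\rho_i=d_i-d\ge d_i/2$. Therefore
$$0<\hat\rho_i\le\hat w_{i-1}<\hat w_i\le9\hat\rho_i.\tag{3.17}$$
Moreover, $X:=\hat\rho_{i_2}/\hat\rho_{i_1}>(Dd/50)/(9d)=D/450$.

*Step 3: the contradiction.* Let $i_1\le i<i_2$, and apply (3.11) with $j=k_i$ and $k=k_{i+1}$. Here $m\le\alpha(\tau)\hat w_{i-1}/\hat\rho_i\le9K$. The last term of (3.11) is therefore at most $\eta a\Delta\le\eta\alpha(\tau')h_{i+1}$. Dividing by $\alpha(\tau')$ and using $\hat w_{i-1}\ge\hat\rho_i$, we get
$$w_{i+1}-w_{i-1}\le\kappa\,\frac{\hat w_{i-1}}{\hat\rho_i}\,h_{i+1}.$$
Since $\kappa>1$, Bernoulli's inequality gives
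$$\frac{\hat w_{i+1}}{\hat w_{i-1}}\le1+\kappa\frac{h_{i+1}}{\hat\rho_i}\le\Big(\frac{\hat\rho_{i+1}}{\hat\rho_i}\Big)^{\kappa}.$$
Multiplying these inequalities and using (3.17), we obtain
$$\frac{X^2}{81}\le\frac{\hat w_{i_2}\hat w_{i_2-1}}{\hat w_{i_1}\hat w_{i_1-1}}\le X^\kappa .$$
Thus $X\le81^{1/(2-\kappa)}=D/450$, contrary to Step 2. This proves (3.15).

Now let $r_n\le\bar r$. If no record is at most $n$, then $s_{n+1}=r_n=0$. Otherwise let $k_I$ be the last such record, so that $s_{n+1}=w_I$ and $\rho_I\le r_n$. In both cases $s_{n+1}-r_n\le4D^N\Delta$. By (3.9) and Lemma 3.4, $E_n^2\le32RD^N\Delta$, which is (3.13).

If $r_n>\bar r$, then Lemma 3.4 with $s=R$ gives $E_n\le2(R^2-\bar r^2)^{1/2}$. Letting first $\bar\lambda\to0$ and then $\bar r\to R$ proves the last assertion. □

**Remark 3.8.** We note two consequences.

1. In the ranges covered by Theorems 3.5 and 3.7, the limiting route does not depend on $\theta_n$, $\beta$, $\mu$ or the step size rule. These choices may still affect the speed along it.
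2. Under the assumptions of (3.8), one run approximates every solution of every problem $(\mathrm{VIP}_\varepsilon)$, including all branches when there are several. The error bound (3.7) can be evaluated during the run and contains no unknown constant.

## 4. A sharp planar example

In this section, we take $\mathcal H=\mathbb R^2$, $e=(1,0)$, and
$$M\equiv-e,\qquad\mathcal C=\{p=(p_1,p_2):p_1-p_2\le1,\ p_2\le1\}.$$
This is the problem of maximizing $p_1$ over $\mathcal C$. Its solution is $q=(2,1)$, so $R=\sqrt5$. The regularized solutions are the points $P_{\mathcal C}(e/\varepsilon)$, and $\Gamma$ is the union of the segments $[0,e]$ and $[e,q]$. Since $M$ is constant, both rule (A) and rule (S) with $\xi_n=0$ give $\lambda_n\equiv\bar\lambda=:\lambda$ and $b_n\equiv b\in(0,1)$.

**Theorem 4.1.** *Let $\mu\in(0,1)$, $1\le\beta<1/\mu$ and $\theta_n\equiv\theta\ge0$. Put*
$$\nu=\tfrac12\ \text{ if }\theta<1,\qquad\nu=\tfrac14\ \text{ if }\theta=1,\qquad\nu=0\ \text{ if }\theta>1 .$$
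*There are $c>0$ and a sequence of step sizes $\lambda\to0$ such that, for each of them, some iterate satisfies $\|x_n\|\le2$ and $\operatorname{dist}(x_n,\Gamma)\ge c\lambda^\nu$.*

*Proof.* The iterates first move along the axis. We choose $\lambda$ so that the first half-space affected in direction by the boundary is tilted by an angle of order $\lambda^\nu$. Below, $\asymp$ denotes equality up to positive factors depending only on $\theta$ and $\beta$. We use the formula
$$\mathcal H_n=\{p:2\langle z_n-u_n,p-u_n\rangle\ge\|z_n-u_n\|^2+b(A_n+B_n)\}.\tag{4.1}$$

*Step 1: motion along the axis.* For $v\le1$, put $y=P_{\mathcal C}((v+\beta\lambda)e)$ and
$$\varphi_\lambda(v)=\frac\lambda2+\frac b{2\lambda}\big(\|ve-y\|^2+\|(v+\lambda)e-y\|^2\big).$$
For $v>1$, put $\varphi_\lambda(v)=\varphi_\lambda(1)$. This function is continuous in $(\lambda,v)$. For $v\le1$ we have $\|ve-y\|\le\beta\lambda$, so
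$$\lambda/2\le\varphi_\lambda\le c_1\lambda,\qquad c_1=1+\beta+\beta^2 .$$
Define scalars by $a_0=a_1=0$ and
$$v_n=a_n+\theta(a_n-a_{n-1}),\qquad a_{n+1}=v_n+\varphi_\lambda(v_n).$$
Then $v_{n+1}-v_n\ge\lambda/2$, and
$$a_n-a_{n-1}\asymp\lambda(1+\theta+\dots+\theta^{n-2}),\qquad n\ge2.\tag{4.2}$$
Suppose that $u_n=v_ne$ and $v_n+\lambda\le1$. Then $u_n+\lambda e\in\mathcal C\subset\mathcal T_n$, so $z_n=u_n+\lambda e$, and (4.1) gives $\mathcal H_n=\{p_1\ge a_{n+1}\}$. By induction, $\mathcal C_{n+1}=\{p_1\ge a_{n+1}\}$ and $x_{n+1}=a_{n+1}e$ as long as $v_n+\lambda\le1$.

*Step 2: choice of the step size.* Fix a large integer $N$ and put $\omega=\lambda^\nu/2$. The quantity $v_N+(1-\omega)\lambda$ is continuous in $\lambda\in(0,1]$, tends to $0$ with $\lambda$, and is at least $N\lambda/2$. Hence some $\lambda\le2/N$ satisfies
$$v_N+\lambda=1+\omega\lambda .$$
For this $\lambda$ we have $v_{N-1}+\lambda\le1$, so $\mathcal C_N=\{p_1\ge a_N\}$ and $u_N=v_Ne$. Also $a_N\asymp1$, because $a_N\le v_N\le(1+\theta)a_N$.

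*Step 3: the tilted half-space.* Since $\beta\ge1$, the point $u_N+\beta\lambda e$ lies outside $\mathcal C$, and it is close to $e$. Thus $\mathcal T_N=\{p_1-p_2\le1\}$ and
$$z_N-u_N=\lambda(1-\omega/2,\ \omega/2).$$
By (4.1), $\mathcal H_N=\{p_1+tp_2\ge v_N+\psi\}$, where
$$t=\frac{\omega}{2-\omega}\asymp\lambda^\nu,\qquad\psi=\frac{\|z_N-u_N\|^2+b(A_N+B_N)}{(2-\omega)\lambda}\in\Big[\frac{3\lambda}8,\ 2c_1\lambda\Big].$$
Put $h=\theta(a_N-a_{N-1})+\psi$. Then
$$\mathcal C_{N+1}=\{p:p_1\ge a_N,\ p_1+tp_2\ge a_N+h\}.$$
We estimate $h$ from (4.2) and $a_N\asymp1$. If $\theta<1$, then $h\asymp\lambda$. If $\theta=1$, then $\lambda N^2\asymp1$ and $h\asymp\lambda N\asymp\lambda^{1/2}$. If $\theta>1$, then $a_N-a_{N-1}\asymp a_N$ and $h\asymp1$. In all cases $h\asymp\lambda^{2\nu}$.

The point of $\mathcal C_{N+1}$ nearest to $0$ is
$$x_{N+1}=\begin{cases}(a_N,\ h/t),& h\le t^2a_N,\\[2pt] \dfrac{a_N+h}{1+t^2}\,(1,t),& h>t^2a_N.\end{cases}$$
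Its second coordinate $\zeta$ is at least $\min\{h/t,\ ta_N\}\asymp\lambda^\nu$. Since $(a_N+h)e\in\mathcal C_{N+1}$, we also have $\|x_{N+1}\|\le v_N+\psi\le1+\psi\le2$. Finally, $\Gamma$ lies in the union of the lines $p_2=0$ and $p_1-p_2=1$. Therefore
$$\operatorname{dist}(x_{N+1},\Gamma)\ge(\zeta-\psi)/\sqrt2\ge c\lambda^\nu$$
for all large $N$. □

**Remark 4.2.** Let $1\le\beta<1/\mu$. Theorem 4.1 shows that the exponent $1/2$ in (3.8) and (3.13) cannot be increased, even without inertia. Together with Theorem 3.7, it shows that (3.13) holds for all convex problems satisfying (C1) and (C2), and all $\theta_n\in[-\theta,\theta]$, **if and only if $\theta<1$**. For $\theta>1$ the iterates still converge to $q$, but they can leave the arc by a fixed distance at arbitrarily small step sizes.

## 5. Conclusions

We identified the route of the inertial shrinking projection algorithms of [16] from a feasible starting point $x_1=x_0$. For small step sizes it is the Tikhonov arc. This holds for pseudomonotone problems when $\theta<\sqrt2-1$ and for convex minimization when $\theta<1$. For $\beta\ge1$, the square-root order of the error is optimal, and so is the threshold $\theta=1$ in the convex case.

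We have not determined the threshold for general pseudomonotone mappings; for $\beta\ge1$, our results place it in $[\sqrt2-1,1]$. We also do not know whether the lower bound of order $\bar\lambda^{1/4}$ at $\theta=1$ has a matching upper bound.
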